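# Exact breakdown points and maximum bias of multivariate generalized S-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized S-estimators (GS) of multivariate regression whose loss function is continuous and strictly increasing up to a finite rejection point. We determine the finite-sample breakdown point of the scatter estimator at every data set. For the slope we determine the breakdown point and the finite-sample maximum bias at every data set for which the minimal determinant is positive. No general position assumption is needed. This extends, and in two situations corrects, the breakdown theorem of Roelant, Van Aelst and Croux. At unimodal elliptical models we then obtain the maximum asymptotic bias of the GS- and S-estimators of slope in closed form, for any number $q$ of responses. At the normal model, the logarithm of the smallest maximum bias among GS-estimators is of order $\sqrt q$ for contamination fractions below $1-1/\sqrt2$, and of order $q$ for fractions between this value and $1/2$.

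*Key words:* Breakdown point, maximum bias, multivariate regression, pairwise differences, robustness.

## 1 Introduction

This paper deals with the global robustness of generalized S-estimators (GS) in the model

$$\mathbf y=\alpha+\mathcal B^T\mathbf u+\mathbf e, \tag{1}$$

which has $p\ge0$ predictors and $q\ge1$ responses. These estimators select the slope for which a robust scatter matrix of the pairwise differences of the residuals has the smallest determinant. They are due to Croux et al. (1994) for $q=1$ and to Roelant et al. (2009) for general $q$. For $p=0$ they are estimators of scatter that do not involve a location.

The main robustness result of Roelant et al. (2009), their Theorem 1, is a formula for the breakdown point. It leaves two questions open. First, it requires the differences of the observations to be in general position, which typically fails when a response is recorded on a coarse scale or a predictor is a dummy variable. Second, it tells when the bias becomes infinite, but not how large the bias can be before then.

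We answer the first question by giving the exact breakdown point of the scatter at every sample, and that of the slope at every sample with a positive minimal determinant. The former is obtained by counting points on families of parallel hyperplanes. The latter also involves a comparison of determinants, and it can be much smaller. For the second question, we give the exact finite-sample maximum bias of the slope at the same samples. At unimodal elliptical models we describe the whole region of slopes that contamination can produce. At the normal model this reveals an effect that the breakdown point does not show: if the contamination fraction is at least $1-1/\sqrt2\approx0.293$, then every GS-estimator of slope has maximum bias at least $\sqrt{2^q-1}$. Suitably tuned S-estimators have a maximum bias that is subexponential in $q$ at each fraction below $1/2$.

Breakdown results for multivariate S-estimators in terms of the largest number of points on one hyperplane were given by Van Aelst and Willems (2005) and Lopuhaä et al. (2022). Müller (1995) and Mili and Coakley (1996) treated univariate regression with designs that are not in general position. For estimators based on differences, Dümbgen and Tyler (2005) studied the symmetrized version of Tyler's M-functional at general distributions. The recent result of Raymaekers and Rousseeuw (2026) for a trimmed estimator based on differences again assumes general position.

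The maximum bias is well understood for $q=1$. Martin et al. (1989) derived it for S-estimators and showed that a jump loss function is minimax among them. Univariate GS-estimators were treated by Croux et al. (1994), Berrendero and Romo (1998) and Berrendero (2002). Berrendero and Zamar (2001) allowed an unknown intercept and non-elliptical predictors. From this work we take the idea of placing distant outliers on the biased regression plane, and the reduction to jump functions. For scatter matrices, Yohai and Maronna (1990) and Adrover (1998) studied maximum bias, and Rocke (1996) showed that S-estimators with a fixed loss function deteriorate in high dimension. To our knowledge, no exact maximum bias was available for S- or GS-estimators of regression with $q\ge2$.

Section 2 defines the estimators and gives the finite-sample results. Section 3 derives the maximum asymptotic bias, and Section 4 examines its dependence on $q$. Two examples follow in Section 5, and Section 6 summarizes. The proofs are collected in the Appendix.

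## 2 Definition and breakdown point

The following assumption on the loss function is in force throughout. It is satisfied by Tukey's biweight.

**Condition 1** *The function $\rho$ is continuous on $[0,\infty)$, $\rho(0)=0$, and for some $0<c<\infty$ it is strictly increasing on $[0,c]$ and constant on $[c,\infty)$.*

Fix $0<k<\sup\rho$ and $n\ge2$, and put

$$r=k/\sup\rho,\qquad \kappa=1-r,\qquad \phi=1-\rho/\sup\rho,\qquad K=\kappa\binom n2 .$$

Let $PDS(q)$ be the set of positive definite symmetric $q\times q$ matrices. For $C\in PDS(q)$ write $\|\mathbf x\|_C=(\mathbf x^TC^{-1}\mathbf x)^{1/2}$, and let $\lambda_1(C)\ge\dots\ge\lambda_q(C)$ be its eigenvalues. For a sample $\mathcal Z=\{(\mathbf u_i,\mathbf y_i);1\le i\le n\}$ and $B\in\mathbb R^{p\times q}$, let $\mathbf r_i(B)=\mathbf y_i-B^T\mathbf u_i$. We call $(B,C)$ *feasible* for $\mathcal Z$ if

$$W(\mathcal Z;B,C):=\sum_{i<j}\phi(\|\mathbf r_i(B)-\mathbf r_j(B)\|_C)\ge K. \tag{2}$$

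Equivalently, the average loss of the differences is at most $k$. Let $D(\mathcal Z,B)$ be the infimum of $|C|$ subject to (2), and let $D(\mathcal Z)=\inf_BD(\mathcal Z,B)$.

**Definition 1** *A GS-estimate of slope is any $\widehat{\mathcal B}_n$ with $D(\mathcal Z,\widehat{\mathcal B}_n)=D(\mathcal Z)$. If $D(\mathcal Z)>0$, a GS-estimate of scatter is any $\widehat\Sigma_n$ that belongs to a feasible pair and has determinant $D(\mathcal Z)$. If $D(\mathcal Z)=0$, the sample is called degenerate.*

These estimates exist by Lemma 2 in the Appendix. At a nondegenerate sample they satisfy (2) with equality, because otherwise $C$ could be shrunk. They then coincide with the estimates of Roelant et al. (2009).

We use the replacement breakdown point $\epsilon_n^*$ of Donoho and Huber (1983). For $0\le m<n$, let $\mathcal N_m$ be the set of samples that agree with $\mathcal Z$ on some index set $I$ of size $n-m$. The slope breaks down at $m$ if the set of all slope estimates of samples in $\mathcal N_m$ is unbounded. The scatter breaks down at $m$ if $\mathcal N_m$ contains a degenerate sample, or if the eigenvalues of the scatter estimates are not bounded away from $0$ and $\infty$. In both cases $n\epsilon_n^*$ is the smallest such $m$.

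For $\gamma\in\mathbb R^q$ and $\beta\in\mathbb R^p$, the *level partition* of $(\gamma,\beta)$ groups the observations by the value of $\gamma^T\mathbf y_i-\beta^T\mathbf u_i$. Let $n_1\ge n_2\ge\cdots$ be the sizes of its blocks. Deleting $m$ points, starting from the smallest blocks, leaves the sizes

$$n_b'=\min\{n_b,\,(n-m-n_1-\dots-n_{b-1})_+\}.$$

If the deleted points are moved to the first block, the number of pairs within blocks becomes

$$T_m(\gamma,\beta)=\binom{n_1'+m}2+\sum_{b\ge2}\binom{n_b'}2 .$$

Put $h_m=\max\{T_m(\gamma,\beta);\ \gamma\ne\mathbf 0,\ \beta\in\mathbb R^p\}$. The explosion and implosion counts are

$$m_{\rm exp}=\min\Big\{m;\ \binom{n-m}2\le K\Big\},\qquad
m_{\rm imp}=\begin{cases}\min\{m;\ h_m\ge K\},&q=1,\\ \min\{m;\ h_m>K\},&q\ge2.\end{cases}$$

**Theorem 1** *For every sample $\mathcal Z$ and every $0<r<1$,*

$$\epsilon_n^*(\widehat\Sigma_n,\mathcal Z)=\frac1n\min(m_{\rm exp},m_{\rm imp}).$$

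*The sample is degenerate if and only if $m_{\rm imp}=0$.*

Note that every block of a level partition contributes to $h_m$, and not only the largest one. Partitions with $\gamma=\mathbf 0$ do not enter Theorem 1, but they do matter for the slope.

Let $p\ge1$, and let $I$ be an index set of size $n-m$. Write $W_I(B,C)$ for the sum in (2) restricted to pairs in $I$, and put

$$V_I=\inf\{|C|;\ W_I(B,C)\ge K\text{ for some }B\},$$

with $\inf\emptyset=\infty$. This is the best determinant among fits that ignore the replaced points. For $\beta\in\mathbb R^p$ define

$$U_{I,\beta}(B,C)=\sum_{\substack{i<j\text{ in }I\\ \beta^T\mathbf u_i=\beta^T\mathbf u_j}}\phi(\|\mathbf r_i(B)-\mathbf r_j(B)\|_C)
+m\max_{\mathbf a\in\mathbb R^q,\,b\in\mathbb R}\ \sum_{\substack{i\in I\\ \beta^T\mathbf u_i=b}}\phi(\|\mathbf r_i(B)-\mathbf a\|_C)+\binom m2 .$$

Here the retained points are compared only within the strata defined by $\beta^T\mathbf u$, and all outliers join one stratum at the most favorable residual. For $\beta=\mathbf 0$ there is a single stratum. Finally, let

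$$\mathcal R_m(\beta)=\{B;\ U_{I,\beta}(B,C)\ge K\text{ and }|C|\le V_I\text{ for some }C\text{ and some }I\text{ of size }n-m\},$$

and let $m_{\rm sep}$ be the smallest $m$ such that $\mathcal R_m(\beta)\neq\emptyset$ for some $\beta\ne\mathbf 0$. The norm of a matrix is the operator norm, unless stated otherwise.

**Theorem 2** *Let $p\ge1$ and $0<r<1$, and let $\mathcal Z$ be nondegenerate.*

*(a) For every $0\le m<n$ and every $B_0\in\mathbb R^{p\times q}$,*

$$\sup_{\mathcal Z'\in\mathcal N_m}\|\widehat{\mathcal B}_n(\mathcal Z')-B_0\|=\sup_{B\in\mathcal R_m(\mathbf 0)}\|B-B_0\|,$$

*where the supremum on the left also runs over all estimates at $\mathcal Z'$.*

*(b) The breakdown point of the slope is given by*

$$n\,\epsilon_n^*(\widehat{\mathcal B}_n,\mathcal Z)=\begin{cases}\min(m_{\rm exp},m_{\rm sep}),&q=1,\\ \min(m_{\rm exp},m_{\rm imp},m_{\rm sep}),&q\ge2.\end{cases}$$

*(c) If $T_m(\mathbf 0,\beta)<K$ for all $\beta\ne\mathbf 0$, then $\mathcal R_m(\beta)=\emptyset$ for all $\beta\ne\mathbf 0$.*

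By part (c), only counting is needed when the predictors have few ties. Section 5 shows that in general $m_{\rm sep}$ is not determined by the predictors. For continuous data all quantities are explicit. Let $x=(1+\sqrt{1+8K})/2$, so that $x(x-1)/2=K$.

**Corollary 1** *Let $\mathcal Z$ be an i.i.d. sample from a density on $\mathbb R^{p+q}$, and suppose that $x>p+q$. The following holds with probability one, where the statements on the slope assume $p\ge1$. If $q\ge2$, then*

$$n\epsilon_n^*(\widehat\Sigma_n,\mathcal Z)=n\epsilon_n^*(\widehat{\mathcal B}_n,\mathcal Z)=\min(n-\lfloor x\rfloor,\ \lfloor x\rfloor+1-p-q).$$

*If $q=1$, then*

$$n\epsilon_n^*(\widehat\Sigma_n,\mathcal Z)=\min(n-\lfloor x\rfloor,\ \lceil x\rceil-p-1),\qquad n\epsilon_n^*(\widehat{\mathcal B}_n,\mathcal Z)=\min(n-\lfloor x\rfloor,\ \lceil x\rceil-p).$$

In this notation, Theorem 1 of Roelant et al. (2009) assumes $x\ge p+q+1$ and states the value $\min(n-\lfloor x\rfloor,\lceil x\rceil-p-q)$ for both estimators. Corollary 1 confirms it, except that the second term must be increased by one in two situations.

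The first is $q\ge2$ with $x$ an integer. Implosion with exactly $K$ differences on a hyperplane requires all their losses to be zero, and it does not suffice that they tend to zero. The second is the slope for $q=1$. Here an exact fit makes the scale vanish, while the slope of Definition 1 may stay bounded. The limiting value $\min(\sqrt\kappa,1-\sqrt\kappa)$ is unchanged.

## 3 Maximum bias

For a distribution $H$ of $(\mathbf u,\mathbf y)$, write $\mathbf r(B)=\mathbf y-B^T\mathbf u$ and

$$J(H;B,C)=\iint\phi(\|\mathbf r_1(B)-\mathbf r_2(B)\|_C)\,dH\,dH,\qquad M(H;B,C)=\max_{\mathbf a}\int\phi(\|\mathbf r(B)-\mathbf a\|_C)\,dH .$$

The GS-functional minimizes $|C|$ subject to $J\ge\kappa$. The S-functional with intercept (Van Aelst and Willems 2005) minimizes $|C|$ subject to $M\ge\kappa$. We treat both at once.

Fix a model distribution $H_0$ and consider all $H=(1-\varepsilon)H_0+\varepsilon Q$ with $Q$ arbitrary. Let $\mathcal A_\varepsilon$ be the set of all slopes that solve the minimization problem for some such $H$. The maximum bias is $b(\varepsilon)=\sup\{\|B-\mathcal B\|;B\in\mathcal A_\varepsilon\}$. With $J_0=J(H_0;B,C)$ and $M_0=M(H_0;B,C)$, we use the following notation.

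| | $\underline L(B,C)$ | $\overline L(B,C)$ | $\varepsilon^*$ |
|---|---|---|---|
| GS | $(1-\varepsilon)^2J_0$ | $(1-\varepsilon)^2J_0+2\varepsilon(1-\varepsilon)M_0+\varepsilon^2$ | $\min(\sqrt\kappa,1-\sqrt\kappa)$ |
| S | $(1-\varepsilon)M_0$ | $(1-\varepsilon)M_0+\varepsilon$ | $\min(\kappa,1-\kappa)$ |

Put $V_\varepsilon=\inf\{|C|;\ \underline L(B,C)\ge\kappa\text{ for some }B\}$ and $D_\varepsilon(B)=\inf\{|C|;\ \overline L(B,C)\ge\kappa\}$.

**Theorem 3** *Suppose that $H_0$ gives mass zero to every hyperplane and that $0<\varepsilon<\varepsilon^*$. The following holds for the GS- and the S-functional.*

*(a) For every $Q$ a solution $(B,C)$ exists. All solutions lie in a compact subset of $\mathbb R^{p\times q}\times PDS(q)$ that does not depend on $Q$, and they satisfy $D_\varepsilon(B)\le|C|\le V_\varepsilon$.*

*(b) If $D_\varepsilon(B)<V_\varepsilon$, there are contaminations $Q_t$ such that $B_t\to B$ as $t\to\infty$, for any choice of solutions $(B_t,C_t)$. Every limit point of $C_t$ minimizes $|C|$ subject to $\overline L(B,C)\ge\kappa$.*

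At elliptical models these quantities can be computed. By equivariance it suffices to consider the standardized case.

**Condition 2** *Under $H_0$ we have $\alpha=\mathbf 0$ and $\mathcal B=0$, and the vector $(\mathbf u,\mathbf e)$ is spherically symmetric. The error $\mathbf e$ has a density that is a strictly decreasing function of $\|\mathbf e\|$.*

Examples are the joint normal and the joint Student distribution. Let $\mathbf e_1,\mathbf e_2$ be independent copies of $\mathbf e$. The functions $g_1(s)=E[\phi(\|\mathbf e\|/s)]$ and $g_2(s)=E[\phi(\|\mathbf e_1-\mathbf e_2\|/s)]$ increase continuously and strictly from 0 to 1. For $0<\varepsilon<\varepsilon^*$ we can therefore define $s_0<s_1$ by

$$(1-\varepsilon)^2g_2(s_1)=\kappa=(1-\varepsilon)^2g_2(s_0)+2\varepsilon(1-\varepsilon)g_1(s_0)+\varepsilon^2 \tag{3}$$

for the GS-functional, and by

$$(1-\varepsilon)g_1(s_1)=\kappa=(1-\varepsilon)g_1(s_0)+\varepsilon \tag{4}$$

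for the S-functional.

**Theorem 4** *Let $p\ge1$ and $0<\varepsilon<\varepsilon^*$, and assume Condition 2. For the GS- and the S-functional, the closure of $\mathcal A_\varepsilon$ is*

$$\{B;\ |I_q+B^TB|\le(s_1/s_0)^{2q}\}, \tag{5}$$

*and*

$$b(\varepsilon)=\sqrt{(s_1/s_0)^{2q}-1}. \tag{6}$$

*Formula (6) also holds for the Frobenius norm. For every $B$ in (5), the pair $(B,s_0^2(I_q+B^TB))$ is a limit of solutions. The closure of the set of determinants of the scatter solutions is $[s_0^{2q},s_1^{2q}]$.*

As $\varepsilon\uparrow\varepsilon^*$ we have $s_1/s_0\to\infty$. The asymptotic breakdown point of Roelant et al. (2009) is thus the point at which the curve (6) becomes infinite. For $q=1$, formula (6) has the form found by Martin et al. (1989) and Croux et al. (1994). The exponent $2q$ appears because outliers can concentrate the entire admissible increase of the determinant in one direction.

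## 4 Effect of the dimension

In this section $H_0=N(\mathbf 0,I_{p+q})$, and $p$ may depend on $q$ in any way. Let $\Gamma(\varepsilon)$ be the supremum of the condition number $\lambda_1(C)/\lambda_q(C)$ over all contaminations and all solutions.

We first keep $\phi$ and $\kappa$ fixed. Rescaling the argument of $\phi$ changes neither $b$ nor $\Gamma$, so this covers the biweight with its usual dimension-dependent tuning. Define $0<t_1<t_0$ by

$$(1-\varepsilon)^2\phi(\sqrt2t_1)=\kappa=(1-\varepsilon)^2\phi(\sqrt2t_0)+2\varepsilon(1-\varepsilon)\phi(t_0)+\varepsilon^2. \tag{7}$$

**Theorem 5** *Consider the GS-functional at the normal model, with $\phi$, $\kappa$ and $0<\varepsilon<\varepsilon^*$ fixed. As $q\to\infty$,*

$$\frac{\log b(\varepsilon)}q\to\log\frac{t_0}{t_1}\quad(p\ge1),\qquad\qquad\frac{\log\Gamma(\varepsilon)}q\to2\log\frac{t_0}{t_1}\quad(p\ge0).$$

For the biweight with 50% breakdown point and $\varepsilon=0.1$, equation (7) gives $(t_0/t_1)^2\approx1.32$. The worst condition number therefore grows roughly like $1.32^q$, also in the location-scatter model.

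Next we allow the loss function to depend on $q$ and $\varepsilon$. Let $b_q^{GS}(\varepsilon)$ and $b_q^S(\varepsilon)$ be the infima of $b(\varepsilon)$ over all $\rho$ satisfying Condition 1 and all $r$ for which $\varepsilon<\varepsilon^*$. Denote the standard normal distribution function by $\Phi$, and write $a_q\sim b_q$ if $a_q/b_q\to1$ as $q\to\infty$.

**Theorem 6** *Consider the normal model with $p\ge1$, and fix $0<\varepsilon<1/2$.*

*(a) If $\varepsilon<1-1/\sqrt2$, then $\log b_q^{GS}(\varepsilon)\sim\sqrt{2q}\;\Phi^{-1}\!\big(\tfrac1{2(1-\varepsilon)^2}\big)$.*

*(b) If $\varepsilon\ge1-1/\sqrt2$, then $b_q^{GS}(\varepsilon)\ge\sqrt{2^q-1}$ for every $q$, and $\log b_q^{GS}(\varepsilon)\sim\frac q2\log2$.*

*(c) For S-functionals, $\log b_q^S(\varepsilon)\sim\sqrt{2q}\;\Phi^{-1}\!\big(\tfrac1{2(1-\varepsilon)}\big)$.*

The threshold is the fraction at which half of all pairs contain an outlier. The distance from an outlier with residual zero to a good point is typically smaller, by a factor $\sqrt2$, than the distance between two good points. Beyond the threshold, no tuning prevents such pairs from determining the scale.

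## 5 Examples

**A response on a coarse scale**

Take $n=100$, $p=3$, $q=2$ and $r=0.75$, so that $K=1237.5$. For continuous data, Corollary 1 gives a breakdown point of $0.46$.

Now suppose that one response takes five values, 20 times each. Its level partition has $T_m=950+m^2$ for $m\le20$. By Theorems 1 and 2, both breakdown points are at most $0.17$. With four equally frequent values, $T_m=1200+m^2$ for $m\le25$, and they are at most $0.07$. With three values $T_0\ge1617$, so the sample is degenerate.

**A dummy predictor**

Let $p=q=1$, $n=2\ell$ with $\ell\ge4$, and $r=0.8$, so that $\ell<K<\binom\ell2$. The first group has $u=0$ and distinct responses $y_1,\dots,y_\ell$. The second group has $u=1$ and responses $Ay_1,\dots,Ay_\ell$, where $A\ge1$. Since $h_0\le\ell$, the sample is nondegenerate. Put $F(C)=\sum_{i<j\le\ell}\phi(|y_i-y_j|/\sqrt C)$.

Let $A=1$ and $3mn<K$, so that $m<m_{\rm exp}$. For $\beta\ne0$ we have

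$$U_{I,\beta}(B,C)\le2F(C)+(mn+m^2)/2,\qquad W_I(0,C)\ge4F(C)-mn .$$

Hence $U_{I,\beta}(B,C)\ge K$ implies $W_I(0,C)\ge 2K-3mn>K$, and thus $V_I<C$. By Theorem 2, the breakdown point of the slope is at least $K/(3n^2)=(n-1)/(30n)$.

Now let $I$ omit one point of the second group, and fix $C_0$ with $F(C_0)\ge K$. Then $V_I\le C_0$. If $A$ is large and $C\le C_0$, then no pair within the second group contributes to $W_I(B,C)$. Moreover, whatever $B$ is, at most one point of that group contributes through pairs with the first group. Hence $W_I(B,C)\le U_{I,1}(B,C)$. Applying this to a pair that attains $V_I$ (Lemma 2) gives $m_{\rm sep}\le1$. With the same predictors, the breakdown point of the slope is now at most $1/n$.

## 6 Conclusion

We obtained the breakdown point of the GS-estimator of scatter at all samples, and that of the slope at all nondegenerate samples. At unimodal elliptical models we found the complete maximum bias curve of the slope. Working with differences has two costs that the usual breakdown formula does not show. Ties on parallel hyperplanes accumulate, and at the normal model the bias under heavy contamination is exponential in the number of responses for every loss function.

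All results concern exact minimizers, not the output of a particular algorithm. For the condition number of the scatter we determined the exponential growth rate at the normal model. Its exact maximum in a fixed dimension is not determined here.

## A Appendix

A pair of observations is called *active* if its term in (2) is positive. We repeatedly use the inequality

$$|\gamma^T\mathbf x|\le(\gamma^TC\gamma)^{1/2}\|\mathbf x\|_C. \tag{A.1}$$

In particular, the residuals of an active pair are at Euclidean distance less than $c\sqrt{\lambda_1(C)}$. If $\mathcal Z'$ agrees with $\mathcal Z$ on $I$, then

$$W_I(B,C)\le W(\mathcal Z';B,C)\le U_{I,\mathbf 0}(B,C),\qquad\text{and hence}\quad D(\mathcal Z')\le V_I. \tag{A.2}$$

The upper bound on $W$ is attained when all replaced points have as residual the maximizing $\mathbf a$. Also, $V_I<\infty$ for $m<m_{\rm exp}$, since $W_I(0,sI_q)\to\binom{n-m}2$ as $s\to\infty$.

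**Lemma 1** *Let $I$ have size $n-m$. Consider a partition of $\{1,\dots,n\}$ whose restriction to $I$ refines the restriction of the level partition of $(\gamma,\beta)$. It has at most $T_m(\gamma,\beta)$ pairs within blocks. This bound is attained by the level partition of some sample in $\mathcal N_m$.*

**Proof of Lemma 1.** Let $l_1\ge l_2\ge\cdots$ be the sizes of the level blocks intersected with $I$. An index outside $I$ shares its block with at most $l_1$ indices of $I$. The number of pairs is therefore at most

$$\sum_b\binom{l_b}2+ml_1+\binom m2. \tag{A.3}$$

We have $l_1+\dots+l_b\le\min(n_1+\dots+n_b,\,n-m)=n_1'+\dots+n_b'$, and both sequences sum to $n-m$. Thus $(n_b')$ majorizes $(l_b)$. By convexity, and since $l_1\le n_1'$, expression (A.3) is at most $T_m(\gamma,\beta)$. To attain the bound, replace the deleted points by copies of a retained point of the first block. □

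It follows that $h_m$ is nondecreasing in $m$, with $h_{n-1}=\binom n2>K$.

**Lemma 2** *(a) If $m\ge m_{\rm imp}$, there are $\mathcal Z'\in\mathcal N_m$, $\gamma\ne\mathbf 0$ and $\beta$ such that $D(\mathcal Z',B)=0$ whenever $B\gamma=\beta$.*

*If $m<m_{\rm imp}$, the following three statements hold.*

*(b) For every $\mathcal Z'\in\mathcal N_m$ and every $B$, fewer than $K$ pairs have equal residuals.*

*(c) There is a $\lambda_*>0$ such that $\lambda_q(C)\ge\lambda_*$ whenever $(B,C)$ is feasible for some $\mathcal Z'\in\mathcal N_m$.*

*(d) For every $\mathcal Z'\in\mathcal N_m$, the infima $D(\mathcal Z',B)$ and $D(\mathcal Z')$ are positive and are attained by feasible pairs.*

Taking $m=0$ shows that a slope estimate exists at every sample, and that a sample is degenerate exactly when $m_{\rm imp}=0$.

**Proof of Lemma 2.** (a) By Lemma 1 there are $\mathcal Z'$, a unit vector $\gamma$ and a $\beta$ such that $h_m$ pairs satisfy $\gamma^T(\mathbf r_i(B)-\mathbf r_j(B))=0$ whenever $B\gamma=\beta$. If $q=1$, these pairs contribute $h_m\ge K$ to (2) for every $C$. If $q\ge2$, take $C=\tau\gamma\gamma^T+A(I_q-\gamma\gamma^T)$. Their contribution does not depend on $\tau$, and it tends to $h_m>K$ as $A\to\infty$. Fix a large $A$ and let $\tau\to0$.

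(b) Suppose that at least $K$ pairs have equal residuals. They lie within blocks of the level partition of $\mathcal Z'$ for $(\gamma,B\gamma)$, for any $\gamma$. Lemma 1 gives $h_m\ge K$, which is a contradiction if $q=1$.

Let $q\ge2$. If all residuals are equal, then $h_m=\binom n2>K$. Otherwise choose $\gamma\neq\mathbf 0$ orthogonal to one nonzero difference of residuals. This adds a pair, so again $h_m>K$, a contradiction.

(c) Suppose that $(B_t,C_t)$ is feasible for $\mathcal Z^t\in\mathcal N_m$ and that $\lambda_q(C_t)\to0$. Let $\gamma_t$ be a unit eigenvector for $\lambda_q(C_t)$, and let $\xi_i^t=\gamma_t^T\mathbf r_i(B_t)$, computed in $\mathcal Z^t$. Passing to a subsequence, we may assume that the retained set $I$ is fixed, that $\gamma_t\to\gamma$, and that each $|\xi_i^t-\xi_j^t|$ converges in $[0,\infty]$.

Call $i$ and $j$ equivalent if this limit is zero. This is an equivalence relation. By (A.1), only equivalent pairs are active for large $t$.

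Let $E$ be the set of equivalent pairs in $I$. The vectors $\big((B_t\gamma_t)^T(\mathbf u_i-\mathbf u_j)\big)_{E}$ converge to $\big(\gamma^T(\mathbf y_i-\mathbf y_j)\big)_E$. They lie in the linear subspace $\{(\beta^T(\mathbf u_i-\mathbf u_j))_E;\ \beta\in\mathbb R^p\}$, which is closed. Hence there is a $\beta$ with $\gamma^T(\mathbf y_i-\mathbf y_j)=\beta^T(\mathbf u_i-\mathbf u_j)$ for all pairs in $E$.

By Lemma 1, there are at most $h_m\le K$ equivalent pairs in total. Feasibility then requires $K$ pairs with $\phi=1$, that is, with equal residuals. This contradicts (b).

(d) By (c), feasible matrices with bounded determinant stay in a compact subset of $PDS(q)$. This gives positivity, and attainment for fixed $B$.

Now take a feasible sequence $(B_t,C_t)$ with $|C_t|\to D(\mathcal Z')$. We may assume that $C_t$ converges and that the set of active pairs is fixed. Let $P$ be the orthogonal projection onto the span of the differences $\mathbf u_i-\mathbf u_j$ of the active pairs. Since $B_t^T(\mathbf u_i-\mathbf u_j)$ is bounded for these pairs, $PB_t$ is bounded. Replacing $B_t$ by $PB_t$ leaves their terms in (2) unchanged, so it preserves feasibility. Any limit point of $(PB_t,C_t)$ attains $D(\mathcal Z')$. □

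**Proof of Theorem 1.** Let $m<\min(m_{\rm exp},m_{\rm imp})$. By (A.2) and Lemma 2, no sample in $\mathcal N_m$ is degenerate, and all scatter estimates satisfy $|C|\le\max_IV_I<\infty$ and $\lambda_q(C)\ge\lambda_*$. Hence $\lambda_1(C)$ is bounded as well, and there is no breakdown. At $m=m_{\rm imp}$ the scatter breaks down by Lemma 2(a).

It remains to consider $m=m_{\rm exp}<m_{\rm imp}$. Choose $I$ of size $n-m$, an index $i_0\in I$ and a vector $\mathbf w\ne\mathbf 0$. Replace the points outside $I$ by

$$(\mathbf u_{i_0},\ \mathbf y_{i_0}+jt\mathbf w),\qquad j=1,\dots,m,$$

and let $(B_t,C_t)$ be a solution. Suppose that $\lambda_1(C_t)$ stays bounded along a sequence $t\to\infty$. We may assume that each $\|\mathbf r_i(B_t)-\mathbf r_j(B_t)\|$ converges in $[0,\infty]$. Call $i$ and $j$ equivalent if the limit is finite. For large $t$, only equivalent pairs are active.

The outliers and the point $i_0$ have the same predictor, so they are pairwise inequivalent whatever $B_t$ is. Consequently each $i\in I$ is equivalent to at most one outlier, and in that case $i$ is not equivalent to $i_0$. Assign to such a mixed pair the inequivalent pair $\{i,i_0\}\subset I$. This assignment is injective, so there are at most $\binom{n-m}2\le K$ equivalent pairs.

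Feasibility again requires $K$ pairs with equal residuals, contradicting Lemma 2(b). Thus $\lambda_1(C_t)\to\infty$. □

**Proof of Theorem 2.** Since $\mathcal Z$ is nondegenerate, (A.2) gives $V_I\ge D(\mathcal Z)>0$ for all $I$.

If $q\ge2$ and $m\ge m_{\rm imp}$, the slope estimates form an unbounded set by Lemma 2(a), because $\{B;B\gamma=\beta\}$ is unbounded. In all other cases the following property holds, trivially for $q=1$ and by Lemma 2(c) for $q\ge2$.

(P) *Among the pairs $(B,C)$ that are feasible for some sample in $\mathcal N_m$, a bound on $|C|$ implies a bound on $\lambda_1(C)$.*

(a) Let $B$ be a slope estimate at a sample $\mathcal Z'$ that agrees with $\mathcal Z$ on $I$. Then $D(\mathcal Z',B)\le V_I$. This infimum is either zero or attained, by Lemma 2 applied to $\mathcal Z'$. So there is a feasible $(B,C)$ with $|C|\le V_I$, and (A.2) yields $B\in\mathcal R_m(\mathbf 0)$. This proves that the left side is at most the right side.

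For the converse we may assume (P), since otherwise the left side is infinite. Take $B\in\mathcal R_m(\mathbf 0)$, with corresponding $I$, $C$ and maximizer $\mathbf a$. Choose a unit vector $\mathbf w$ with $\|(B-B_0)^T\mathbf w\|=\|B-B_0\|$. Let $\mathcal Z^t$ be obtained by replacing the points outside $I$ by

$$(jt\mathbf w,\ \mathbf a+jtB^T\mathbf w),\qquad j=1,\dots,m .$$

Then $(B,C)$ is feasible for $\mathcal Z^t$. If $D(\mathcal Z^t)=|C|$ for some $t$, then $B$ is itself an estimate and we are done.

Otherwise, for each $t$ there is an estimate $B_t$ and a feasible pair $(B_t,C_t)$ with $|C_t|<|C|\le V_I$. Then $W_I(B_t,C_t)<K$, so some active pair contains an outlier. Its difference of residuals equals

$$(j-l)t\,(B-B_t)^T\mathbf w\qquad\text{or}\qquad\mathbf a-\mathbf r_i(B)+(B-B_t)^T(jt\mathbf w-\mathbf u_i),$$

with $j\ne l$ or $i\in I$, respectively. By (P), this difference is bounded in $t$. Hence $(B-B_t)^T\mathbf w_t\to\mathbf 0$, where $\mathbf w_t$ is $\mathbf w$ or $\mathbf w-\mathbf u_i/(jt)$. Since $\mathbf w_t\to\mathbf w$,

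$$\liminf_{t\to\infty}\|B_t-B_0\|\ge\lim_{t\to\infty}\frac{\|(B_t-B_0)^T\mathbf w_t\|}{\|\mathbf w_t\|}=\|B-B_0\|.$$

(b) Let $m=m_{\rm exp}$. Since $\binom{n-m}2\le K$, the inequality $W_I\ge K$ would require $K$ pairs of $\mathcal Z$ with equal residuals. Lemma 2(b) excludes this, so $V_I=\infty$. As $U_{I,\mathbf 0}(B,sI_q)\to\binom n2$ for $s\to\infty$, every $B$ belongs to $\mathcal R_m(\mathbf 0)$, and the slope breaks down by (a). Breakdown at $m_{\rm imp}$ for $q\ge2$ was shown above.

Now let $m<m_{\rm exp}$, and also $m<m_{\rm imp}$ if $q\ge2$. Then (P) holds and all $V_I$ are finite. By (a), it suffices to show that $\mathcal R_m(\mathbf 0)$ is unbounded if and only if $\mathcal R_m(\beta)\ne\emptyset$ for some $\beta\ne\mathbf 0$.

We have $U_{I,\beta}\le U_{I,\mathbf 0}$, and $U_{I,\beta}(B+\beta\gamma^T,C)=U_{I,\beta}(B,C)$ for all $\gamma$. So if $B\in\mathcal R_m(\beta)$ with $\beta\neq\mathbf 0$, then $\mathcal R_m(\mathbf 0)$ contains all matrices $B+\beta\gamma^T$ and is unbounded.

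Conversely, let $B_t\in\mathcal R_m(\mathbf 0)$ with $\|B_t\|\to\infty$, and let $C_t$ be the corresponding matrices. We may assume that $I$ is fixed and that $B_t/\|B_t\|\to\bar B$. Let $\beta$ be a nonzero column of $\bar B$. If $i,j\in I$ and $\beta^T\mathbf u_i\ne\beta^T\mathbf u_j$, then $\|\mathbf r_i(B_t)-\mathbf r_j(B_t)\|\to\infty$, whereas $\lambda_1(C_t)$ is bounded by (P). For large $t$ such a pair is not active, and no $\mathbf a$ is within $C_t$-distance $c$ of both residuals. Thus $U_{I,\beta}(B_t,C_t)=U_{I,\mathbf 0}(B_t,C_t)\ge K$, and $B_t\in\mathcal R_m(\beta)$.

(c) The quantity $U_{I,\beta}$ is at most (A.3) for the level partition of $(\mathbf 0,\beta)$, and hence at most $T_m(\mathbf 0,\beta)$. □

**Proof of Corollary 1.** Put $d=p+q$, and note that $d<x<n$. The definition of $x$ gives $m_{\rm exp}=n-\lfloor x\rfloor$.

Consider a forest on $\{1,\dots,n\}$ with at most $d$ edges. The differences of the observations along its edges have a joint density, so they are almost surely linearly independent. The same holds for the predictors and forests with at most $p$ edges. Therefore every level partition with $(\gamma,\beta)\neq\mathbf 0$ has $\sum_b(n_b-1)\le d-1$, and $\sum_b(n_b-1)\le p-1$ if $\gamma=\mathbf 0$.

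Moving $m$ points increases this sum by at most $m$. Since $j\mapsto\binom{j+1}2$ is superadditive,

$$h_m\le\binom{m+d}2,\qquad T_m(\mathbf 0,\beta)\le\binom{m+p}2\quad(\beta\ne\mathbf 0).$$

Any $d$ points lie on a hyperplane, and it has $\gamma\ne\mathbf 0$ because $d>p$. So the first bound is an equality for $m+d\le n$. This yields $m_{\rm imp}=\lfloor x\rfloor+1-d$ for $q\ge2$ and $m_{\rm imp}=\lceil x\rceil-d$ for $q=1$. Both are positive.

By Theorem 2(c), $m_{\rm sep}\ge\lceil x\rceil-p$. For $q\ge2$ this is at least $m_{\rm imp}$. For $q=1$ and $m=\lceil x\rceil-p$, select $p$ points of $I$. Choose $\beta\ne\mathbf 0$ such that $\beta^T\mathbf u$ is constant on them, and $B$ such that their residuals are equal. Then $U_{I,\beta}(B,C)\ge\binom{m+p}2\ge K$ for every $C$. Since $V_I>0$, we get $m_{\rm sep}=\lceil x\rceil-p$. Now apply Theorems 1 and 2. □

**Proof of Theorem 3.** Let $L$ stand for $J$ in the GS case and for $M$ in the S case. For $C$ in a compact set, $\phi(\|\mathbf x\|_C)$ is uniformly continuous in $(\mathbf x,C)$. By dominated convergence, $J$ and $M$ are therefore continuous in $(B,C)$.

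We have $J\le M\le 1$, and the double integral with respect to $H_0\times Q$ is at most both $M_0$ and $M(Q;B,C)$. Expanding $H=(1-\varepsilon)H_0+\varepsilon Q$ thus gives

$$\underline L(B,C)\le L(H;B,C)\le\min\{\overline L(B,C),\ \underline L(B,C)+M(Q;B,C)\}. \tag{A.4}$$

Moreover, $L(H;B,C)=\overline L(B,C)$ if, under $Q$, the residual $\mathbf r(B)$ equals a maximizer $\mathbf a$ of $M_0$.

(a) Since $\varepsilon<\varepsilon^*$, we have $\underline L(0,sI_q)>\kappa$ for large $s$, so $V_\varepsilon<\infty$.

If $\overline L(B,C)\ge\kappa$, then $M_0\ge\delta$, where $\delta=(\kappa-\varepsilon^2)/(1-\varepsilon^2)$ for GS and $\delta=(\kappa-\varepsilon)/(1-\varepsilon)$ for S. In both cases $\delta>0$. Hence some cylinder $\{\|\mathbf r(B)-\mathbf a\|_C<c\}$ has $H_0$-mass at least $\delta$.

We now use a slab argument as in Lopuhaä (1989). There is an $\omega>0$ such that every slab of width at most $\omega$ has mass less than $\delta$. Otherwise there would be slabs of mass at least $\delta$ with widths tending to zero. They would all meet a fixed ball, and a subsequence would converge to a hyperplane of mass at least $\delta$.

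By (A.1), for each $\gamma\ne\mathbf 0$ the cylinder lies in a slab of width $2c\,(\gamma^TC\gamma)^{1/2}(\|\gamma\|^2+\|B\gamma\|^2)^{-1/2}$. Therefore

$$\gamma^TC\gamma\ge(\omega/2c)^2\,\gamma^T(I_q+B^TB)\gamma\qquad\text{for all }\gamma.$$

It follows that $\{(B,C);\ \overline L(B,C)\ge\kappa,\ |C|\le V_\varepsilon+1\}$ is compact. Part (a) now follows from (A.4) and continuity.

(b) By compactness, $D_\varepsilon(B)$ is attained at some $C$. Let $\mathbf a$ be a maximizer of $M(H_0;B,C)$. Let $Q_t$ be the distribution of $(t\mathbf w,\ \mathbf a+tB^T\mathbf w)$, where $\mathbf w\sim N(\mathbf 0,I_p)$. Then $(B,C)$ satisfies the constraint at the contaminated distribution, so every solution has $|C_t|\le D_\varepsilon(B)$.

Let $(B',C')$ be a limit point of the solutions, and suppose that $B'\ne B$. Choose $\gamma$ with $(B-B')\gamma\ne\mathbf 0$. Under $Q_t$, the variable $\gamma^T\mathbf r(B_t)$ is normal with variance $t^2\|(B-B_t)\gamma\|^2$, which tends to infinity along the subsequence. By (A.1), $M(Q_t;B_t,C_t)\to0$. Then (A.4) gives $\underline L(B',C')\ge\kappa$, although $|C'|<V_\varepsilon$. This is a contradiction, so $B'=B$.

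Finally, $\overline L(B,C')\ge\kappa$ by (A.4), and $|C'|\le D_\varepsilon(B)$. □

**Proof of Theorem 4.** Condition 2 implies that hyperplanes have mass zero. Write

$$\phi(t)=\int1\{t\le\tau\}\,d\nu(\tau), \tag{A.5}$$

where $\nu$ is a probability measure on $(0,c)$.

Let $\mathbf x$ have a density that is a nonincreasing function of $\|\mathbf x\|$. Among all sets of a given volume, the centered ball has the largest probability. By (A.5),

$$E[\phi(\|\mathbf x-\mathbf a\|_C)]\le E[\phi(\|\mathbf x\|/s)]\qquad\text{whenever }|C|=s^{2q}.$$

If the density is strictly decreasing, equality holds only for $\mathbf a=\mathbf 0$ and $C=s^2I_q$. The inequality applies to $\mathbf e$. It also applies to $\mathbf e_1-\mathbf e_2$, whose density is a mixture of convolutions of indicators of centered balls, and hence is radially nonincreasing.

Put $S_B=I_q+B^TB$. The matrix $S_B^{-1/2}(-B^T,\ I_q)$ has orthonormal rows. By spherical symmetry, $\mathbf r(B)$ is distributed as $S_B^{1/2}\mathbf e$. Consequently

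$$J(H_0;B,C)\le g_2(s),\qquad M(H_0;B,C)\le g_1(s),\qquad\text{where }s^{2q}=|C|/|S_B|. \tag{A.6}$$

Both are equalities for $C=s^2S_B$, and the second is an equality only then. It follows that

$$V_\varepsilon=\min_B|S_B|\,s_1^{2q}=s_1^{2q},\qquad D_\varepsilon(B)=|S_B|\,s_0^{2q}. \tag{A.7}$$

The second infimum is attained only at $C=s_0^2S_B$, because $M_0$ has positive weight in $\overline L$.

By Theorem 3, $\mathcal A_\varepsilon$ is contained in (5). Also, $(B,s_0^2S_B)$ is a limit of solutions whenever the inequality in (5) is strict. Replacing $B$ by $\theta B$ with $\theta\uparrow1$ covers the case of equality. The statement on determinants follows from this and Theorem 3(a).

Finally, if $\sigma_j$ are the singular values of $B$, then $|S_B|=\prod_j(1+\sigma_j^2)\ge1+\sum_j\sigma_j^2$, with equality when $B$ has rank one. This gives (6) for both norms. □

**Proof of Theorem 5.** By the law of large numbers, $g_1(\sqrt q/t)\to\phi(t)$ and $g_2(\sqrt q/t)\to\phi(\sqrt2t)$ for each $t>0$. The two outer expressions in (7) are strictly decreasing near $t_1$ and $t_0$, respectively. Hence $s_j/\sqrt q\to1/t_j$ for $j=0,1$, and the claim for $b(\varepsilon)$ follows from (6).

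*Upper bound for $\Gamma$.* Write $s_0(j)$ for the value of $s_0$ with $j$ responses. Let $(B,C)$ be a solution, and let $P$ be a $j\times q$ matrix with orthonormal rows. We have $\|P\mathbf x\|_{PCP^T}\le\|\mathbf x\|_C$. So $(BP^T,PCP^T)$ satisfies $\overline L\ge\kappa$ in the normal model of $(\mathbf u,P\mathbf y)$. By (A.7), which also holds for $p=0$, we get $|PCP^T|\ge s_0(j)^{2j}$.

Taking eigenvectors of $C$ as the rows of $P$ gives $\lambda_2\cdots\lambda_q\ge s_0(q-1)^{2(q-1)}$ and $\lambda_q\ge s_0(1)^2$. Since $|C|\le s_1^{2q}$,

$$\Gamma(\varepsilon)\le\frac{s_1^2}{s_0(1)^2}\left(\frac{s_1}{s_0(q-1)}\right)^{2(q-1)} .$$

The right side has the stated exponential rate.

*Lower bound for $\Gamma$.* For $p\ge1$ and $q\ge2$, Theorem 4 with $B$ of rank one gives $\Gamma(\varepsilon)\ge(s_1/s_0)^{2q}$.

Now let $p=0$. Fix $t\in(t_1,t_0)$ and $0<\theta<\log(t/t_1)$, and put $A=\exp(\theta q)$. Let $Q$ be uniform on the segment $[-A,A]$ of the first coordinate axis, and let

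$$C^0=q\,\mathrm{diag}(A^2,t^{-2},\dots,t^{-2}).$$

The $C^0$-distance converges in probability to $\sqrt2t$ for two good points, to $t$ for a good point and an outlier, and to $0$ for two outliers. Since $t<t_0$, the matrix $C^0$ satisfies $J\ge\kappa$ for large $q$.

Thus any solution $C$ has $|C|\le|C^0|$. By the choice of $\theta$, there is a fixed $t'>t_1$ such that $|C|^{1/(2q)}\le\sqrt q/t'$ for large $q$. By (A.6),

$$\underline L(C)\le(1-\varepsilon)^2g_2(\sqrt q/t')\to(1-\varepsilon)^2\phi(\sqrt2t')<\kappa .$$

So (A.4) shows that $M(Q;C)$ is bounded away from zero. On the other hand, (A.1) gives $M(Q;C)\le c\sqrt{\lambda_1(C)}/A$. Hence $\lambda_1(C)$ is at least a positive constant times $A^2$, while $\lambda_q(C)\le|C|^{1/q}=O(q)$. This yields $\liminf q^{-1}\log\Gamma(\varepsilon)\ge2\theta$. Let $\theta\uparrow\log(t/t_1)$ and then $t\uparrow t_0$. □

**Proof of Theorem 6.** Let $G$ be the distribution function of $\|\mathbf e\|$, and let $\eta=\varepsilon/(1-\varepsilon)<1$. Put $R(v)=2\eta G(\sqrt2v)+\eta^2$ for GS and $R(v)=\eta$ for S. Let $\mu_q$ be the infimum of all $\mu$ such that

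$$G(\mu v)\ge G(v)+R(v)\qquad\text{for some }v>0. \tag{A.8}$$

We first show that $\mu_q$ is the infimum of $s_1/s_0$ over all admissible $\rho$ and $r$. By (A.5), $g_1(s)=\int G(\tau s)\,d\nu(\tau)$, and at the normal model $g_2(s)=g_1(s/\sqrt2)$. Take $\mu=s_1/s_0$, with $v=\tau s_0/\sqrt2$ for GS and $v=\tau s_0$ for S. Equations (3) and (4) then imply that $G(\mu v)-G(v)-R(v)$ has $\nu$-integral zero. Hence (A.8) holds, and $s_1/s_0\ge\mu_q$.

Conversely, if $\mu>\mu_q$, then (A.8) holds strictly for some $v$. Put $s=\sqrt2v$ for GS and $s=v$ for S. Choose $\nu$ with a positive density on $(0,2)$ and sufficiently concentrated near $1$. Then the left side of (3), respectively (4), evaluated at $\mu s$, exceeds the right side evaluated at $s$. Any $\kappa$ strictly between these two values satisfies $\varepsilon<\varepsilon^*$, and gives $s_0>s$ and $s_1<\mu s$.

By (6), the minimax bias therefore equals $(\mu_q^{2q}-1)^{1/2}$.

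*Parts (a) and (c).* Let $\delta=2\eta+\eta^2$ in (a) and $\delta=\eta$ in (c). In both cases $R\le\delta<1$. Put $z=\Phi^{-1}((1+\delta)/2)$. By the central limit theorem,

$$G\big(\sqrt q\,\exp(y/\sqrt{2q})\big)\to\Phi(y)\qquad\text{uniformly in }y. \tag{A.9}$$

For $z'>z$ and large $q$, inequality (A.8) holds with $v=\sqrt q\exp(-z'/\sqrt{2q})$ and $\mu=\exp(2z'/\sqrt{2q})$. Hence $\limsup\sqrt{2q}\log\mu_q\le2z$.

For the reverse bound, take $\mu$ and $v$ satisfying (A.8), with $\log\mu\le\log\mu_q+1/q$. Then $\mu\to1$. Since $G(\mu v)\ge\eta^2$, we have $\liminf v/\sqrt q\ge1$, and so $R(v)\to\delta$. By (A.8) and (A.9), an interval of length $\sqrt{2q}\log\mu$ has standard normal probability at least $\delta-o(1)$. Its length is thus at least $2z-o(1)$.

We conclude that $q\log\mu_q\sim\sqrt{2q}\,z$. It remains to note that $1+\delta$ equals $(1-\varepsilon)^{-2}$ in (a) and $(1-\varepsilon)^{-1}$ in (c).

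*Part (b).* Now $2\eta+\eta^2\ge1$. Hence $2\eta y+\eta^2\ge y$ for all $y\in[0,1]$, since this holds at both endpoints. So (A.8) implies $G(\mu v)>G(\sqrt2v)$, and $\mu_q\ge\sqrt2$ for every $q$.

Finally, fix $0<\zeta<1$, and take $v=(1-\zeta)\sqrt{q/2}$ and $\mu v=(1+\zeta)\sqrt q$. The left side of (A.8) tends to $1$, and the right side tends to $\eta^2<1$. Therefore $\limsup\mu_q\le\sqrt2(1+\zeta)/(1-\zeta)$. Letting $\zeta\to0$ gives $\mu_q\to\sqrt2$. □
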